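# The Price of Elimination in Learning a Best Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elimination algorithm pulls all surviving arms in every round and never returns to an arm it has discarded. Hassidim, Kupfer and Singer showed that the worst case sample complexity of $(\epsilon,\delta)$-learning a best arm with such algorithms approaches $\frac{n}{2\epsilon^2}\log\frac1\delta$. We determine how far an elimination algorithm can improve on this bound on easier instances. For $n\ge\epsilon^{-3}$ arms we prove matching lower and upper bounds:

- Compared with the best unrestricted algorithm on the same instance, elimination can lose a factor of order $\min\big\{\epsilon^{-2},\big(\frac{\log(n/\delta)}{\epsilon\log(1/\delta)}\big)^{2/3}\big\}$. When the means are at most $3/4$, it need not lose more.
- When $\delta=n^{-\gamma}$, adding each arm's gap to $\epsilon$ in the worst case bound costs an asymptotic factor of exactly $(1+1/\sqrt\gamma)^2$ for $\gamma\le1$, and $2+2/\gamma$ for $\gamma\ge1$.

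We also find the tight rate when many arms are good. Even $n^{0.99}$ good arms do not remove a $\log n$ overhead.

## 1 INTRODUCTION

We study $(\epsilon,\delta)$-PAC learning of a best arm. An instance consists of $n$ arms with independent rewards in $[0,1]$. Arm $a$ has mean $\mu(a)$, variance $v(a)$ and gap $\Delta(a)=\mu^\star-\mu(a)$, where $\mu^\star$ is the mean of a best arm $a^\star$. An arm is $\epsilon$-best if its gap is at most $\epsilon$. An algorithm is *PAC* if on every instance it returns an $\epsilon$-best arm with probability at least $1-\delta$. We write
$$L=\log(1/\delta),\qquad \Gamma=\log(n/\delta).$$

Median Elimination [4] is PAC with $O(nL/\epsilon^2)$ samples. Hassidim, Kupfer and Singer [6] reduced this to $(1+o(1))\,nL/(2\epsilon^2)$ for small $\delta$ and $n>1/\delta$. They proved a matching lower bound for *elimination algorithms*. In each round such an algorithm pulls every surviving arm once and may then discard arms, using any randomized function of the history. It stops when one arm is left.

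As [6] observes, the only real restriction here is that decisions are irrevocable. In the worst case this restriction is free, since the same leading term is necessary for all algorithms by the change of measure in [10]. But most instances are far easier than the worst case, and one would like a guarantee that reflects this.

<p align="center"><i>How much can an elimination algorithm gain from an easy instance?</i></p>

**Main contribution.** The *cost* of an algorithm on an instance $I$ is its expected number of pulls when the arms are labeled uniformly at random. Let $\mathrm{OPT}(I)$ be the infimum of the cost over PAC algorithms, and $\mathrm{ELIM}(I)$ the infimum over PAC elimination algorithms. In both cases the algorithm may be designed for $I$, but it must be PAC on all instances. Our results are as follows.

1. **An easy instance with the worst case cost** (Theorem 4). Take one coin of bias $3/4$ and $n-1$ fair coins. Then $\mathrm{OPT}=O(nL)$, yet for large $n$ every elimination algorithm pays the full $(1-o(1))\,nL/(2\epsilon^2)$.

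2. **The price of elimination** (Theorems 1 and 5). Over instances with $\mu^\star\le3/4$,
$$\sup_I\frac{\mathrm{ELIM}(I)}{\mathrm{OPT}(I)}=\Theta(R),\qquad R=\min\Big\{\frac1{\epsilon^2},\Big(\frac{\Gamma}{\epsilon L}\Big)^{2/3}\Big\}.$$
One algorithm attains this ratio on all these instances. Note that $R\ge\epsilon^{-2/3}$ for every $\delta$.

3. **The exact gap-dependent constant** (Theorems 2 and 6). The natural refinement of the bound in [6] is
$$H(I)=\sum_a\frac{L}{2(\Delta(a)+\epsilon)^2}.$$
Let $\delta=n^{-\gamma}$, and let $n\to\infty$ and then $\epsilon\to0$. The least $C$ for which an elimination algorithm costs at most $C\cdot H(I)$ on all instances tends to
$$\psi(\gamma)=\begin{cases}(1+1/\sqrt\gamma)^2&\gamma\le1,\\ 2+2/\gamma&\gamma\ge1.\end{cases}$$
On the hard instances $\mathrm{OPT}\le(1+o(1))H$. Throughout the regime $\delta\ge1/n$ of [6], the loss is at least $4$.

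4. **Many good arms** (Theorems 3 and 7). Suppose that at least $k$ arms have mean at least $\frac12+\Delta$, and count the pulls of arms with mean at most $\frac12$. The minimax count is $\Theta(nL/\Delta^2)$ for unrestricted algorithms. For elimination algorithms it is $\Theta(n\Phi)$, where
$$\Phi=\min\Big\{\frac L{\epsilon^2},\ \frac L{\Delta^2}+\frac{\log(n/k)}{\sqrt\Delta}+\frac{\log^4(n/k)}{\Delta^2\log^3n}\Big\}.$$

The lower bounds have a common cause. To discard an arm sooner than in the worst case, an elimination algorithm needs evidence that a much better arm exists. It pays for all arms while it collects this evidence. An unrestricted algorithm can assume that the better arm exists, and start over if it was wrong.

### 1.1 Related work

**Elimination algorithms.** The class includes Paulson's procedure [15], Hoeffding and Bernstein races [13, 14], Successive and Median Elimination [4], and KL-Racing for a single best arm [11]. The gap-dependent bounds in [4, 11, 14] contain a $\log n$ from a union bound. Our results show that no choice of elimination rule removes it.

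**Instance based analysis.** Algorithms outside the class do remove it [8, 9], and also adapt to variances [12]. They call a form of Median Elimination as a subroutine and later resample the arms it discarded. For exact identification of a Gaussian best arm, the label-averaged benchmark was studied in [3] and recently determined up to constants in [1].

**Lower bounds for restricted algorithms.** Jamieson et al. [8] separate adaptive from non-adaptive sampling. Their bounds do not cover elimination algorithms, which are adaptive. A recent paper [18] proves lower bounds for synchronous elimination of a fixed number of models on a finite benchmark. Like our Lemma 3, it uses the fact that the first rounds of scores determine the early eliminations. To our knowledge, the ratio between elimination and unrestricted algorithms has not been determined before.

**Techniques.** We use standard betting tests [16] and the second moment method for a hidden signal [7]. Our fourth result builds on Carpentier et al. [2], who found the rate $\log^2(n/k)/\log^{3/2}n$ for estimating the smallest of $n$ Gaussian means when at least $k\le n/2$ of them attain it. We adapt their Chebyshev test and moment matching (see also [17]) to bounded rewards. The last term of $\Phi$ corresponds to their rate, while the term $\log(n/k)/\sqrt\Delta$ does not occur in their model.

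### 1.2 Paper organization

Section 2 bounds $\mathrm{OPT}$. Sections 3 to 5 give three elimination algorithms, and Section 6 proves the matching lower bounds.

Throughout, logarithms are natural, $\delta\le0.05$, $\epsilon$ is below a small absolute constant, and $n\ge\epsilon^{-3}$. Rewards are drawn in advance, so the average $\hat\mu_s(a)$ of the first $s$ rewards of $a$ is always defined. We write $N(a)$ for the number of pulls of $a$.

## 2 UNRESTRICTED ALGORITHMS

### 2.1 Two tools

**Clean rewards.** Let
$$r(s)=2\sqrt{\Gamma/s},\qquad M=\lceil64\Gamma/\epsilon^2\rceil.$$
Then $r(M)\le\epsilon/4$. Also $M=O(n^{3/4}L)$, because $\epsilon^{-2}\le n^{2/3}$ and $\Gamma\le L\log n$.

The rewards are *clean* if, for every arm and every $s\le M$, the averages of $X$ and $X^2$ over its first $s$ rewards are within $r(s)$ of their expectations. By Hoeffding's inequality this fails with probability at most $4nM(\delta/n)^8\le\delta/n^3$. In an algorithm with at most $M$ rounds, unclean rewards therefore add at most $1$ to each $\mathbb EN(a)$.

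**A one-sided test.** Fix $\theta\in[\frac12,\frac34]$ and $\lambda\in(0,1]$. For an arm $a$ with rewards $X_1,X_2,\dots$, let
$$W_s(a)=\prod_{j\le s}\big(1+\lambda(\theta-X_j)\big),\qquad g(a)=\mathbb E\log\big(1+\lambda(\theta-X)\big).$$
If $\mu(a)\ge\theta$, then $W_s(a)$ is a nonnegative supermartingale, so it ever reaches $1/\eta$ with probability at most $\eta$. If $g(a)>0$, then by Wald's identity it reaches $1/\eta$ within $(\log(1/\eta)+1)/g(a)$ pulls in expectation.

Since $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$,
$$g(a)\ge\lambda(\theta-\mu(a))-\lambda^2\,\mathbb E(\theta-X)^2.\tag{1}$$
For a fair coin, with $\theta=\frac12+y$ and $\lambda=4y$, a direct calculation gives
$$g(a)=\tfrac12\log(1+4y^2+16y^4)\ge2y^2.\tag{2}$$

### 2.2 An algorithm that starts over

> **Algorithm 1: Restart$(\theta,\lambda)$**
>
> 1. For $j=1,\dots,n$, make the following attempt with fresh samples.
>    - Pull each arm $M$ times, but drop it as soon as $W_s(a)\ge2^{j+1}/\delta$.
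>    - If the largest empirical mean of an undropped arm is at least $\theta+\epsilon/2$, return that arm.
> 2. Pull every arm $M$ fresh times and return the empirically best arm.

**Claim 1.** *Restart is PAC. If $\mu^\star\ge\theta+\epsilon$, then $\mathbb EN(a)\le2M$ for every arm, and $\mathbb EN(a)\le(L+4)/g(a)$ whenever $g(a)>0$.*

*Proof.* Suppose the rewards of attempt $j$ are clean. If $\mu^\star<\theta$, the attempt returns nothing. Otherwise it can return a wrong arm only by dropping $a^\star$, an event of probability at most $\delta2^{-j-1}$. Step 2 is correct on clean rewards. The total error is at most $\delta/2+(n+1)\delta/n^3\le\delta$.

If $\mu^\star\ge\theta+\epsilon$, a clean attempt that keeps $a^\star$ returns an arm. So attempt $j$ is reached with probability at most $\delta^{j-1}$. This gives $\mathbb EN(a)\le2M$, and for $g(a)>0$ it gives
$$\mathbb EN(a)\le\sum_{j\ge1}\delta^{j-1}\frac{L+(j+1)\log2+1}{g(a)}+\delta^nM\le\frac{L+4}{g(a)}.\qquad∎$$

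### 2.3 A lower bound for every algorithm

The next lemma is a standard change of measure; compare [12]. Let
$$\bar\Delta(a)=\Delta(a)+2\epsilon,\qquad h(a)=\frac{v(a)+\bar\Delta(a)}{\bar\Delta(a)^2}.$$

**Lemma 1.** *Suppose $\mu^\star\le3/4$. For every PAC algorithm and every labeling, all arms but at most one satisfy $\mathbb EN(a)\ge Lh(a)/96$. Consequently $\mathrm{OPT}(I)\ge\frac L{192}\sum_ah(a)\ge\frac{nL}{192}$.*

*Proof.* Fix an arm $a$ with law $D$, and omit $a$ from the notation. We construct a law $D'$ with mean $\mu+\bar\Delta=\mu^\star+2\epsilon\le7/8$ and $\mathrm{KL}(D\|D')\le24/h$.

- If $v<2\bar\Delta$, mix $D$ with a point mass at $1$ of weight $\bar\Delta/(1-\mu)$. The divergence is at most $\log\frac{1-\mu}{1-\mu-\bar\Delta}\le8\bar\Delta\le24/h$.
- If $v\ge2\bar\Delta$, give $D'$ the density $1+(\bar\Delta/v)(x-\mu)$ with respect to $D$. The divergence is at most $\bar\Delta^2/v\le24/h$.

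After replacing $D$ by $D'$, arm $a$ is the only $\epsilon$-best arm. Lemma 1 of [10] states that $\mathbb EN(a)\,\mathrm{KL}(D\|D')$ is at least the binary divergence between the probabilities, in the two instances, of any event determined by the run. Apply it to the event that $a$ is not returned. This event has probability at most $\delta$ in the new instance, and for all arms but one it has probability at least $1/2$ in the original. The binary divergence is then at least $L/2-\log2\ge L/4$.

Finally, $1\le h(a)\le\epsilon^{-2}\le n-1$, so omitting one arm loses at most half of $\sum_ah(a)$. ∎

## 3 SPLIT ELIMINATION ALGORITHM

Our first algorithm runs Median Elimination on arms of low variance and Successive Elimination on the rest. The dividing variance is of order
$$w=(\epsilon^2\Gamma/L)^{1/3}\ge\epsilon^{2/3}.$$
If $w\ge1$ then $R=\epsilon^{-2}$, and Median Elimination alone costs $O(R)\cdot\mathrm{OPT}$ by Lemma 1. So assume $w<1$, in which case
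$$R=\frac{w^2}{\epsilon^2}=\frac{\Gamma}{Lw}.\tag{3}$$

> **Algorithm 2: Split Elimination**
>
> 1. After each round $s$, discard every arm that has not been declared *quiet* and whose empirical mean is more than $2r(s)$ below that of an arm pulled in this round.
> 2. After round $t_0=\lceil64\Gamma/w^2\rceil$, declare quiet all survivors with empirical variance at most $2w$.
> 3. Divide the later rounds into phases $j=1,2,\dots$ of length $\tau_j=\lceil900j^5Lw/\epsilon^2\rceil$. After each phase keep the better half of the quiet arms, rounded up, ranked by their averages within the phase.
> 4. After round $M$, return the empirically best survivor.

On clean rewards, the empirical variances at round $t_0$ are accurate to $3r(t_0)\le w$. So quiet arms have $v(a)\le3w$, and the other survivors have $v(a)\ge w$. Let $Y$ be the total decrease, over all phases, of the largest mean of a surviving quiet arm. Set $Y=0$ if no arm is quiet.

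**Claim 2.** *Condition on the first $t_0$ rounds, and suppose all quiet arms have variance at most $3w$. Then $\Pr[Y>x\epsilon/2]\le\delta^x/2$ for every $x\ge1$.*

*Proof.* Let $y_j=x\epsilon/(8j^2)$. By Bernstein's inequality, a given quiet arm is overestimated by $y_j$ in phase $j$ with probability at most
$$\exp\Big(-\frac{\tau_jy_j^2}{6w+2y_j/3}\Big)\le\exp\Big(-\frac{\tau_jy_j^2}{7xw}\Big)\le\delta^{2jx}.$$
The same holds for underestimation. If the decrease in phase $j$ exceeds $2y_j$, then either the best quiet arm was underestimated by $y_j$, or at least half of the quiet arms were overestimated by $y_j$. By Markov's inequality this has probability at most $3\delta^{2jx}$. Now use $\sum_j2y_j<x\epsilon/2$ and $\sum_j3\delta^{2jx}\le\delta^x/2$. ∎

**Theorem 1.** *There is a PAC elimination algorithm whose cost is $O(R)\cdot\mathrm{OPT}(I)$ on every instance with $\mu^\star\le3/4$.*

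*Proof.* It remains to analyze Split Elimination. On clean rewards step 1 never discards $a^\star$, so some arm of mean at least $\mu^\star-Y$ always survives. If $Y\le\epsilon/2$, the returned arm has gap at most $\epsilon/2+2r(M)\le\epsilon$. By Claim 2 the algorithm is PAC.

By Lemma 1, it suffices to charge $O(RLh(a))$ expected pulls to each arm on clean rewards, plus $O(nL)$ pulls overall.

Suppose $\Delta(a)>w$. Since $4r(t_0)\le w$, the arm is discarded before step 2, after at most $65\Gamma/\Delta(a)^2$ pulls. By (3) this is at most $65RL/\Delta(a)=O(RLh(a))$.

Suppose $\Delta(a)\le w$. Then $h(a)\ge1/(3w)$, so
$$\Gamma/w^2=Lw/\epsilon^2=RL/w\le3RLh(a).$$
This pays for the first $t_0$ rounds. It also pays for step 3, because $q$ quiet arms receive at most $q\sum_j2^{1-j}\tau_j+M=O(qLw/\epsilon^2)+O(nL)$ further pulls.

The remaining arms survive round $t_0$ and are not quiet. They have $v(a)\ge w$, so $RLh(a)\ge\Gamma/\bar\Delta(a)^2$. If $\Delta(a)\le\epsilon$, then $N(a)\le M=O(\Gamma/\bar\Delta(a)^2)$. Otherwise let $x=\Delta(a)/\epsilon$. When $Y\le\Delta(a)/2$, step 1 discards $a$ within $257\Gamma/\Delta(a)^2$ rounds. By Claim 2, the event $Y>\Delta(a)/2$ contributes at most $\delta^xM\le M/x^2=O(\Gamma/\bar\Delta(a)^2)$. ∎

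## 4 WITNESS ELIMINATION ALGORITHM

In this section $\delta=n^{-\gamma}$. We fix $\gamma$, $\epsilon$ and a small $\eta>0$, and let $n\to\infty$. The constant $\psi=\psi(\gamma)$ arises from the identity
$$\sqrt\psi=\max\{x+y:\ x,y\ge0,\ \ x^2\le1,\ \ x^2+y^2\le1+1/\gamma\}.\tag{4}$$
The maximizer is $(1,1/\sqrt\gamma)$ for $\gamma\le1$, and has $x=y$ for $\gamma\ge1$.

The algorithm compares each arm with the leader, as in Gupta's subset selection [5], using the threshold
$$\rho(s)=(1+\eta)\sqrt{\psi L/(2s)}.$$
It allows a slack of almost $\epsilon$ in every comparison. To keep these slacks from accumulating, it retains all past leaders.

> **Algorithm 3: Witness Elimination**
>
> 1. After each round $s$, permanently mark the empirically best survivor $b_s$.
> 2. Discard every unmarked arm $a$ with $\hat\mu_s(b_s)-\hat\mu_s(a)\ge\rho(s)-(1-\eta)\epsilon$.
> 3. After round $M'=\lceil M/\eta^2\rceil$, return the empirically best survivor.

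Write $e_s(a)=\hat\mu_s(a)-\mu(a)$, and note that $M'=O(\log n)$.

**Lemma 2.** *With probability $1-o(\delta)$, uniformly over instances, $e_s(a)-e_s(a^\star)<\rho(s)$ for all arms $a$ and all $s\le M'$.*

*Proof.* Fix $s$. Let $\xi$ and $\zeta$ be the positive parts of $-e_s(a^\star)$ and $\max_{a\ne a^\star}e_s(a)$, each multiplied by $\sqrt{2s/L}$. They are independent, so Hoeffding's inequality gives, for $x,y\ge0$,
$$\Pr[\xi\ge x,\ \zeta\ge y]\le\delta^{x^2}\min\{1,n\delta^{y^2}\}=\delta^{\max\{x^2,\ x^2+y^2-1/\gamma\}}.$$
The event $\xi+\zeta\ge(1+\eta)\sqrt\psi$ is covered by $O(1/\eta)$ such events, with $(x,y)$ on a grid in the segment $x+y=(1+\eta/2)\sqrt\psi$. The point $(x,y)/(1+\eta/2)$ cannot satisfy both quadratic constraints of (4) strictly. Hence each exponent is at least $1+\eta$. Summing over $s$ gives $O(M'\delta^{1+\eta}/\eta)=o(\delta)$. ∎

**Theorem 2.** *Fix $\gamma,\epsilon,\beta>0$ and let $\delta=n^{-\gamma}$. For a suitable $\eta$ and all large $n$, Witness Elimination is PAC and costs at most $(\psi(\gamma)+\beta)H(I)$ on every instance.*

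*Proof.* On the event of Lemma 2, if $a^\star$ is discarded in round $s$ then $\Delta(b_s)<(1-\eta)\epsilon$. So an arm with gap below $(1-\eta)\epsilon$ survives to the end. With probability $1-o(\delta)$, all estimates at round $M'$ are accurate to $r(M')\le\eta\epsilon/4$. Thus the algorithm is PAC.

Marked arms receive at most $M'^2=o(n)$ pulls in total. Every other arm is discarded by the first round $s^\star$ with $\rho(s^\star)\le(1-\eta)\epsilon$. This bound suffices for arms with $\Delta(a)\le\eta\epsilon$.

Now let $\Delta(a)>\eta\epsilon$, and let $s_a$ be the first round with $\rho(s_a)\le\Delta(a)+(1-2\eta)\epsilon$. Before round $L/4$ we have $\rho(s)>2$, so nothing is discarded. With probability $1-o(1)$, uniformly over instances and arms, $|e_s(a)|$ and $|e_s(a^\star)|$ are at most $\eta\epsilon/2$ for all $s\ge L/4$. In that case
$$\hat\mu_s(a^\star)-\hat\mu_s(a)\ge\Delta(a)-\eta\epsilon>0.$$
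So $a$, if unmarked, is discarded no later than $a^\star$. If both are pulled in round $s_a$, the same inequality shows that $a$ is discarded then. Its expected contribution is at most $s_a+o(1)s^\star$.

In both cases the contribution of $a$ is at most $(1+O(\eta)+o(1))\,\psi L/(2(\Delta(a)+\epsilon)^2)$. Sum over the arms and take $\eta$ small. ∎

## 5 CERTIFIED ELIMINATION ALGORITHM

Let $8\epsilon\le\Delta\le1/4$ and $1\le k\le n/256$. Let $\mathcal I(k,\Delta)$ be the set of instances with at least $k$ arms of mean at least $\frac12+\Delta$. The *waste* of an algorithm is its expected number of pulls of arms with mean at most $\frac12$. Put
$$K=\log(n/k),\qquad \ell=\log n,\qquad \kappa=K/\sqrt\Delta,$$
so that $\Phi=\min\{L/\epsilon^2,\ L/\Delta^2+\kappa+\kappa^4/\ell^3\}$.

Take $\theta=\frac12+\frac\Delta2$ and $\lambda=\frac\Delta4$. By (1), every arm of mean at most $\frac12$ has $g(a)\ge\Delta^2/16$. By Claim 1, Restart therefore has waste $O(nL/\Delta^2)$ on $\mathcal I(k,\Delta)$. An elimination algorithm can use the same test once it has a certificate that $\mu^\star>\theta$.

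> **Algorithm 4: Certified Elimination**
>
> 1. Keep all arms until the first round $\tau$ in which a certificate appears.
> 2. From then on, discard every arm whose $W_s(a)$ has ever reached $4/\delta$. If this would discard all survivors, keep one.
> 3. After round $M$, return the empirically best survivor.

**The simple certificate** is an arm with $\hat\mu_s(a)-r(s)>\theta$. On clean rewards it is never false, and if $\mu^\star>\theta$ it ensures
$$\min\{\tau,M\}\le17\Gamma/(\mu^\star-\theta)^2.\tag{5}$$

**The pooled certificate** detects good arms without locating them. Let $d_0=\lfloor\ell/12\rfloor$. We use it only when
$$\delta\ge4n^{-1/2}\quad\text{and}\quad K\le d_0/3.\tag{6}$$
Set
$$d=\min\{d_0,\lceil2\kappa\rceil\},\qquad b=\lceil(2\kappa/d)^2\rceil,\qquad t=b^2d.$$
Then $b\Delta\le1$, $d\sqrt{b\Delta}\ge2K$ and $t=O(\kappa+\kappa^4/\ell^3)$.

Let $T_d$ be the Chebyshev polynomial, and write $T_d(2y-1)=\sum_jc_jy^j$. Let $U_m(a)$ be the average of $\prod_{s\in S}X_s$ over all $m$-subsets $S$ of the first $t$ rewards of $a$. Define
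$$V(a)=\sum_{j=0}^dc_j\theta^{-bj}U_{bj}(a),\qquad y(a)=(\mu(a)/\theta)^b,$$
so that $\mathbb EV(a)=T_d(2y(a)-1)$. The pooled certificate appears in round $t$ if $\sum_aV(a)>2n$.

**Claim 3.** *If $\mu^\star\le\theta$, then $\sum_aV(a)>2n$ with probability at most $n^{-1/2}$. If $I\in\mathcal I(k,\Delta)$ and all $y(a)\le2$, then $\sum_aV(a)>2n$ with probability at least $1-n^{-1/2}$.*

*Proof.* Let $m\le bd$, let $S,S'$ be independent random $m$-subsets of $\{1,\dots,t\}$, and let $\bar\mu=\max\{\mu(a),\theta\}\ge\frac12$. Since $\mathbb EX^2\le\mu(a)$,
$$\mathbb EU_m(a)^2\le\bar\mu^{2m}\,\mathbb E2^{|S\cap S'|}\le\bar\mu^{2m}(1+m/t)^m\le\bar\mu^{2m}e^d.$$
The middle step counts the subsets of $S$ that lie in $S'$. The $c_j$ alternate in sign, so $\sum_j|c_j|2^j=T_d(5)\le10^d$. If $y(a)\le2$, Minkowski's inequality gives $\mathbb EV(a)^2\le(100e)^d\le\sqrt n$. So in both cases $\sum_aV(a)$ has variance at most $n^{3/2}$.

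In the first case its mean is at most $n$. In the second case every arm has $\mathbb EV(a)\ge-1$, and at least $k$ arms have $y(a)\ge1+0.8\,b\Delta$. Each of these has
$$\mathbb EV(a)\ge\tfrac12\big(1+2\sqrt{0.8\,b\Delta}\big)^d\ge\tfrac12e^{d\sqrt{b\Delta}}\ge\tfrac12e^{2K}\ge128\,n/k.$$
Chebyshev's inequality proves both statements. ∎

**Theorem 3.** *Given $k$ and $\Delta$, there is a PAC elimination algorithm with waste $O(n\Phi)$ on every instance in $\mathcal I(k,\Delta)$.*

*Proof.* If $\Phi=L/\epsilon^2$, use Median Elimination. Otherwise use Certified Elimination, which is correct on clean rewards unless it discards $a^\star$ in step 2. If $\mu^\star>\theta$, that has probability at most $\delta/4$. If $\mu^\star\le\theta$, it requires a false pooled certificate, which has probability at most $n^{-1/2}\le\delta/4$. So the algorithm is PAC.

An arm of mean at most $\frac12$ has $\mathbb EN(a)\le\mathbb E\min\{\tau,M\}+O(L/\Delta^2)$. If (6) fails, then $\Gamma=O(L+K^4/\ell^3)$, and (5) finishes the proof. So assume (6).

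If all $y(a)\le2$, then Claim 3 and (5) give
$$\mathbb E\min\{\tau,M\}\le t+O(n^{-1/2}\Gamma/\Delta^2)+1=O(t+L/\Delta^2).$$
If some $y(a)>2$, then $b>1$, so $d=d_0$ and $\Gamma=O(d)$. Also $\mu^\star-\theta>\theta(2^{1/b}-1)\ge1/(3b)$. Now (5) gives $\mathbb E\min\{\tau,M\}=O(b^2d)=O(t)$. ∎

## 6 LOWER BOUNDS

The *table* is the array of the first $t$ rewards of all $n$ arms. For laws $P\ll Q$, let $\chi(P,Q)=\mathbb E_Q(dP/dQ)^2$. This quantity is multiplicative over products.

Suppose that under $Q$ each of $k$ arms has law $D_0$, and that under $P$ a uniformly random one of them has law $D_1$ instead. Expanding the square shows that their tables satisfy
$$\chi(P,Q)=1+\frac{\chi(D_1,D_0)^t-1}{k}.\tag{7}$$
Also $\chi(\mathrm{Ber}(\frac12+\Delta),\mathrm{Ber}(\frac12))=1+4\Delta^2$.

**Lemma 3.** *Fix a PAC elimination algorithm, and let $E_i$ be the event that arm $i$ is discarded in the first $t$ rounds. Let $Q$ be the law of the table under a mixture of instances in each of which $i$ is the only $\epsilon$-best arm. For any law $P$ with $Z=dP/dQ$, and any $z>0$,*
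$$P(E_i)\le\delta z+P(Z>z)\qquad\text{and}\qquad P(E_i)^2\le\delta\,\chi(P,Q).$$

*Proof.* The table and the algorithm's coins determine $E_i$, so $P(E_i)=\mathbb E_Q[Z\mathbf 1_{E_i}]$. A discarded arm is never returned, so $Q(E_i)\le\delta$. Split according to whether $Z\le z$ for the first bound, and apply Cauchy–Schwarz for the second. ∎

Each construction below has a *crowd* of identical suboptimal arms, and $P$ is the law of the table given that $i$ belongs to the crowd. At most one arm is neither discarded in the first $t$ rounds nor pulled $t$ times. So if $P(E_i)\le q$ for every $i$, and the crowd has expected size $m$, then
$$\mathbb E[\text{pulls of the crowd}]\ge t\big((1-q)m-1\big).\tag{8}$$

### 6.1 An easy instance with the worst case cost

**Theorem 4.** *Let $I_0$ consist of one $\mathrm{Ber}(3/4)$ arm and $n-1$ fair coins. Then $\mathrm{OPT}(I_0)=O(nL)$. For every $\beta>0$, if $\epsilon$ and $\delta$ are small enough and $n\ge n_0(\beta,\epsilon,\delta)$, then*
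$$\mathrm{ELIM}(I_0)\ge(1-\beta)\frac n{2\epsilon^2}\log\frac1\delta.$$

*Proof.* The first statement follows from Claim 1 and (2) with $y=1/8$.

For the second, the crowd is the fair coins. Fix a small $\eta>0$. Under $Q$, arm $i$ is $\mathrm{Ber}(\frac12+(1+\eta)\epsilon)$ and the other arms are fair. The divergence from a fair coin to this law is $J=2(1+\eta)^2\epsilon^2(1+O(\epsilon^2))$. Take $t=\lfloor(1-2\eta)L/J\rfloor$.

Write $Z=Z_iZ'$, where $Z_i$ is the factor of arm $i$. Under $P$, the variable $\log Z_i$ has mean at most $(1-2\eta)L$ and variance $O(L)$. By (7), $\mathbb E_PZ'\le2$ for large $n$. Lemma 3 with $z=Le^{(1-\eta)L}$, together with the Chebyshev and Markov inequalities, gives
$$P(E_i)\le L\delta^\eta+O\big(1/(\eta^2L)\big).$$
This tends to $0$ with $\delta$. Now apply (8). ∎

### 6.2 The price of elimination

We now give the crowd a small variance. This makes it cheap to dismiss once the best arm is known, but does not help to detect the best arm.

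**Theorem 5.** *There is an instance with all means in $[\frac12,\frac34]$ and $\mathrm{ELIM}(I)=\Omega(R)\cdot\mathrm{OPT}(I)$.*

*Proof.* Let $w$ be as in Section 3 and $\Delta=\min\{w,1\}/4$. Then $R=16\Delta^2/\epsilon^2$ and $\Delta\ge8\epsilon$. Let $k=\lceil n^{1/4}\rceil$. The instance has:

- one coin $\mathrm{Ber}(\frac12+\Delta)$ and $k-1$ fair coins;
- a crowd of $n-k$ arms whose law $D$ puts masses $(\Delta,1-2\Delta,\Delta)$ on $(0,\frac12,1)$.

Run Restart with $\theta=\frac12+\frac\Delta2$ and $\lambda=\frac14$. A crowd arm has $\mathbb E(\theta-X)^2\le\Delta$, so $g(a)\ge\Delta/16$ by (1). By Claim 1,
$$\mathrm{OPT}(I)\le16n(L+4)/\Delta+2kM=O(nL/\Delta).$$

For the lower bound, condition on the set of labels of the $k$ coins, and fix a crowd arm $i$. Under $Q$, all $k$ coins are fair, arm $i$ has the law $D'$ with masses $(\Delta-2\epsilon,1-2\Delta,\Delta+2\epsilon)$, and the rest of the crowd is unchanged. Then $i$ is the only $\epsilon$-best arm, and
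$$\chi(D,D')=1+\frac{8\epsilon^2\Delta}{\Delta^2-4\epsilon^2}\le1+\frac{9\epsilon^2}\Delta.$$
Take $t=\lfloor L\Delta/(36\epsilon^2)\rfloor$. Since $\Delta^3\le\epsilon^2\Gamma/(64L)$, we have $4\Delta^2t\le\Gamma/576$. By (7),
$$\delta\,\chi(P,Q)\le\delta\,e^{L/4}\big(1+e^{\Gamma/576}/k\big)\le2\,\delta^{3/4-1/576}\le\tfrac14.$$
So $P(E_i)\le\frac12$, and (8) gives $\mathrm{ELIM}(I)=\Omega(nL\Delta/\epsilon^2)$. The ratio is $\Omega(\Delta^2/\epsilon^2)=\Omega(R)$. ∎

### 6.3 The exact constant

Here the best arm hides among decoys whose mean lies between its own and that of the crowd.

**Theorem 6.** *Fix $\gamma,\beta>0$ and let $\delta=n^{-\gamma}$. For every small enough $\epsilon$ and all $n\ge n_0(\gamma,\beta,\epsilon)$, some Bernoulli instance satisfies*
$$\mathrm{OPT}(I)\le(1+\beta)H(I)\qquad\text{and}\qquad\mathrm{ELIM}(I)\ge(\psi(\gamma)-\beta)H(I).$$

*Proof.* Let $(x,y)$ be the maximizer in (4). Put
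$$\Delta=\sqrt\epsilon,\qquad u=\frac{\Delta x}{x+y},\qquad k=\lceil n/\log n\rceil.$$
The instance has one arm $\mathrm{Ber}(\frac12+\Delta)$, $k-1$ decoys $\mathrm{Ber}(\frac12+u)$, and a crowd of $n-k$ fair coins.

As $n\to\infty$ we have $H(I)=(1+o(1))\,nL/(2(\Delta+\epsilon)^2)$ and $kM=o(nL)$. Claim 1 and (2), with $\theta=\frac12+\Delta-\epsilon$, give $\mathrm{OPT}(I)\le(1+o(1))\,nL/(2(\Delta-\epsilon)^2)$. Since $\epsilon/\Delta$ is small, this proves the first inequality.

Condition on the set $B$ of the $k$ labels outside the crowd, and fix a crowd arm $i$. Under $Q$, all arms in $B$ are $\mathrm{Ber}(\frac12+u)$, arm $i$ is $\mathrm{Ber}(\frac12+u+2\epsilon)$, and the other arms are fair. Fix a small $\eta>0$ and take $t=\lfloor(1-\eta)\psi L/(2\Delta^2)\rfloor$. Then
$$Z=Z_i\cdot\frac1k\sum_{j\in B}Z_j,$$
where $Z_j$, for $j\in B$, is the likelihood ratio of $\mathrm{Ber}(\frac12+\Delta)$ to $\mathrm{Ber}(\frac12+u)$ on the rewards of $j$.

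As $\epsilon\to0$, the divergences per sample of arms $i$ and $a^\star$ are $(1+o(1))2u^2$ and $(1+o(1))2(\Delta-u)^2$. Fix a small $\epsilon$ and let $n\to\infty$. By the law of large numbers, with $P$-probability $1-o(1)$,
$$Z_i\le e^{(1-\eta/2)x^2L}\qquad\text{and}\qquad Z_{a^\star}\le e^{(1-\eta/2)y^2L}.$$
Each decoy's $Z_j$ has mean $1$, so their sum is at most $k\log n$ with probability $1-o(1)$. Since $n=e^{L/\gamma}$, the two constraints in (4) then give
$$Z\le\log n\cdot\Big(e^{(1-\eta/2)x^2L}+e^{((1-\eta/2)(x^2+y^2)-1/\gamma)L}\Big)\le2\log n\cdot e^{(1-\eta/2)L}.$$
Lemma 3 gives $P(E_i)\le2\delta^{\eta/2}\log n+o(1)=o(1)$. By (8),
$$\mathrm{ELIM}(I)\ge(1-o(1))\,nt\ge(1-\eta-o(1))\,\psi H(I).\qquad∎$$

### 6.4 Many good arms

We use the notation of Section 5. Many good arms would be visible in the average reward, so we mask them with arms that are *worse* than the crowd.

For a law $G$ on $[-\frac12,\frac12]$, let $F_G$ be the law of $t$ tosses of a coin with bias $\frac12+x$, where $x\sim G$. Let $p=8k/n$.

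**Lemma 4.** *There are laws $G_0,G_1$ and an integer $t_1=\Omega(\kappa+\kappa^4/\ell^3)$ with the following properties. Both laws put mass at least $\frac12$ on $0$. The law $G_0$ is supported on $[-\frac12,0]$, while $G_1$ puts mass $p$ on $\Delta$. For every $t\le t_1$,*
$$\chi(F_{G_1},F_{G_0})\le1+n^{-2}.$$

*Proof.* Let $\Delta\le B\le\frac12$, and let $d$ be an integer with $1\le d\le\kappa\sqrt B/4$. Take the nodes
$$x_j=-\tfrac B2\big(1-\cos(j\pi/d)\big),\qquad j=0,\dots,d,$$
and let $\alpha_j$ be the value at $\Delta$ of the $j$th Lagrange basis polynomial. Then $\sum_j\alpha_jx_j^m=\Delta^m$ for $0\le m\le d$. The sign of $\alpha_j$ is $(-1)^j=T_d(1+2x_j/B)$. Therefore
$$\sum_j|\alpha_j|=T_d(1+2\Delta/B)\le e^{2d\sqrt{\Delta/B}}\le e^{K/2},$$
and so $p\sum_j|\alpha_j|\le8e^{-K/2}\le\frac12$.

Let $G_0$ put mass $p\alpha_j$ on each $x_j$ with $\alpha_j>0$. Let $G_1$ put mass $p$ on $\Delta$, and mass $p|\alpha_j|$ on each $x_j$ with $\alpha_j<0$. The two totals are equal and at most $\frac12$. Put the remaining mass on $0$.

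Let $D_m$ be the difference between the $m$th moments of $G_1$ and $G_0$. Then $D_m=0$ for $m\le d$, and $|D_m|\le B^m$ for all $m$. With respect to the uniform law on $\omega\in\{\pm1\}^t$, the density of $F_G$ is $\mathbb E_{x\sim G}\prod_s(1+2x\omega_s)$. For $G_0$ this density is at least $\frac12$. By Parseval's identity,
$$\chi(F_{G_1},F_{G_0})-1\le2\sum_{d<m\le t}\binom tm4^mD_m^2\le2\sum_{d<m\le t}\Big(\frac{4etB^2}{m}\Big)^m.\tag{9}$$

We use the better of two choices of parameters.

- Take $B=\frac12$ and $d=\lfloor\kappa/6\rfloor\ge1$. The sum in (9) is empty for $t\le d$, which gives $t_1=\Omega(\kappa)$.
- If $\kappa\ge6\lceil\ell\rceil$, take $d=\lceil\ell\rceil$ and $B=(4d/\kappa)^2\in[\Delta,\frac12]$. For $t\le d/(4e^3B^2)=\Omega(\kappa^4/\ell^3)$, the right side of (9) is at most $2\sum_{m>d}e^{-2m}\le n^{-2}$.

When the second choice is unavailable, $\kappa^4/\ell^3=O(\kappa)$ and the first suffices. ∎

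**Theorem 7.** *Every PAC algorithm has waste $\Omega(nL/\Delta^2)$ on some Bernoulli instance in $\mathcal I(k,\Delta)$. Every PAC elimination algorithm has waste $\Omega(n\Phi)$ on some such instance.*

*Proof.* For the first statement, apply Lemma 1 to $k$ arms $\mathrm{Ber}(\frac12+\Delta)$ and $n-k$ fair coins. For the second, it then suffices to prove waste $\Omega(nt)$ for
$$t=\min\{t_1,\lfloor L/(68\epsilon^2)\rfloor\}.$$

Draw the $n$ biases independently from $\frac12+G_1$, and condition on at least $k$ of them being $\frac12+\Delta$. The resulting instance lies in $\mathcal I(k,\Delta)$. The crowd is the set of fair coins. By Chebyshev's inequality, $\Pr[\mathrm{Bin}(n-1,p)\ge k]\ge\frac34$. So the crowd has expected size at least $3n/8$. Moreover, given that arm $i$ is fair, the table of the other arms has density at most $\frac43$ with respect to $F_{G_1}^{\otimes(n-1)}$.

Under $Q$, arm $i$ is $\mathrm{Ber}(\frac12+2\epsilon)$ and the other biases are drawn independently from $\frac12+G_0$. Arm $i$ is then always the only $\epsilon$-best arm. By Lemma 4,
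$$\delta\,\chi(P,Q)\le\delta\,(1-16\epsilon^2)^{-t}\cdot\tfrac{16}9(1+n^{-2})^n\le2\delta^{3/4}\le\tfrac14.$$
By Lemma 3 and (8), the average waste is at least $t(3n/16-1)$. Some instance in the support has at least this waste. ∎

## 7 DISCUSSION

The lower bounds use correctness only on instances with a unique $\epsilon$-best arm. They therefore also apply to elimination algorithms that assume such an arm, as the simplest algorithm of [6] does, and to those that identify the exact best arm. They do not apply if the algorithm is promised the true gap and may err on instances with a smaller one.

Our upper bounds are in expectation. Theorem 1 assumes $\mu^\star\le3/4$, and the algorithm of Theorem 3 is given $k$ and $\Delta$. We have not determined the price of elimination for $n<\epsilon^{-3}$.
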